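# Estimating Multivariate Complete Dependence: A Dimension-Free Normal Approximation and Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a kernel-weighted rank estimator of the measure of complete dependence of a $d$-dimensional response on a real predictor. The marginals are continuous and unknown. For every copula, every $d$ and every sample size $n\ge3$, both the mean squared error and the Wasserstein distance from the error to an explicit centred normal law are at most $K(1+B)/(nD)$. Here $K$ is an absolute constant, $D$ is the denominator of the measure, and $B$ is a bias term. We then fix the weights and consider the copulas whose conditional distribution function has quadratic variation at most a given $Q_0\ge5$. On this class, the estimator attains the minimax risk, which has order $\min(1,e^d/n)$. It is asymptotically normal along all sequences in the class with asymptotic variance bounded away from zero if and only if $e^{2d}/n\to0$.

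**MSC:** 62G05; 62G20; 62H20

**Keywords:** measure of complete dependence; copula; kernel estimator; growing dimension; minimax rate

## 1. Introduction

How many observations does it take to tell how close a random vector $\vec Y$ is to being a function of a random variable $X$? For a real response, this closeness is quantified by the measures in [1, 2]. Tasena and Dhompongsa [3] gave a version $\delta(\vec Y\mid X)$ for responses in $\mathbb R^d$. Kinon [4] proposed a kernel estimator of it and stated a central limit theorem for the numerator. That statement assumes known marginals, a smooth copula and a fixed $d$, and it overlooks a boundary bias (Remark 2.1).

Much more is known when $d=1$. Chatterjee's rank correlation [5] estimates the same quantity and is asymptotically normal [6, 7]. Averaging over several neighbours was studied in [8, 9]. The efficiency bound of [10] is attained by the cross-fitted estimators of Dette and Han [11] and by the block rank estimator of Ngou et al. [12]. Limit laws under independence are given in [12–14].

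For vector responses, the closest work is that of Huang, Li and Wang [15], whose coefficient equals $\delta(-\vec Y\mid X)$ when the marginals are continuous. They allow vector predictors and ties, and prove consistency and a central limit theorem under independence in fixed dimension. A different multi-response measure is treated in [16]. The high-dimensional copula theory of [17] concerns low-dimensional margins, whereas $\delta$ involves all coordinates at once. To our knowledge, the effect of $d$ on the estimation of $\delta$ has not been determined.

In this work, we replace the limit theorem of [4] by a finite-sample normal approximation for a boundary-corrected rank estimator (Section 3). The approximation is centred at the true value, holds for every copula, and has a constant that does not depend on $d$. We also prove lower bounds. For fixed weights, over copulas of bounded quadratic variation, they give two exact thresholds: $e^d=o(n)$ for consistency, and $e^{2d}=o(n)$ for asymptotic normality with nondegenerate variance. Section 2 collects the notation and tools, and Section 4 gives examples.

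Several ingredients are borrowed. The estimator combines neighbour averaging [5, 8, 9] with reflection at the boundary [18]. For $d=1$, the splitting of the variance into a linear and a quadratic part appears in [12]. We combine Stein's method with the Efron–Stein inequality in the spirit of [19]. Our extremal copulas are inspired by the work of Wang and Wang [20] on the smallest expected product of uniform variables. The main new step is a linearization of the effect of ranking all $d$ coordinates, with an error free of $d$.

## 2. Preliminaries

Let $\mathbb I=[0,1]$. The letters $K$ and $c$ denote positive **absolute** constants, which may change from line to line. On $\mathbb I^d$, the symbols $\le,\vee,\wedge$ act coordinatewise. Unmarked integrals are Lebesgue integrals over the unit cube, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the corresponding $L^2$ space. Put
$$|x|=\sum_i|x_i|,\qquad \underline v=\min_iv_i,\qquad \chi_x(v)=1_{\{x\le v\}},$$
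$$\Pi(x)=\int\chi_x=\prod_i(1-x_i),\qquad \Pi_i(x)=\prod_{k\ne i}(1-x_k).$$
Note that $\chi_x\chi_y=\chi_{x\vee y}$. The Wasserstein distance is $\mathcal W(\xi,\xi')=\sup|\mathbb E\varphi(\xi)-\mathbb E\varphi(\xi')|$, with the supremum over 1-Lipschitz $\varphi$. The law $N(0,0)$ is the point mass at zero.

Let $(X,\vec Y)$ have continuous marginals $F,G_1,\dots,G_d$ and copula $C$. Set $U=F(X)$ and $V=(G_i(Y_i))_{i\le d}$. Fix a regular conditional distribution function $\tau_u(v)=\mathbb P(V\le v\mid U=u)$, which is a version of $\partial_1C(u,v)$. Let $\upsilon(v)=C(1,v)$, so that $\upsilon(v)\le\underline v$. The measure of [3] is
$$\delta=\frac TD,\qquad T=\mathbb E\|\tau_U-\upsilon\|^2,\qquad D=\int\upsilon(1-\upsilon)=\mathbb E\|\chi_V-\upsilon\|^2 .$$
We have $\mathbb E\|\chi_V-\tau_U\|^2=D-T$.

Let $(X_j,\vec Y_j)$, $j\le n$, be an i.i.d. sample, with transforms $(U_j,V_j)$. For a smooth symmetric density $\phi$ on $[-1,1]$ with distribution function $\Phi$, the statistic in [4] is
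$$A_n=\iint\Big(\frac1n\sum_j\Big[\frac1h\phi\Big(\frac{u-U_j}h\Big)-1\Big]\prod_i\Phi\Big(\frac{v_i-V_{ji}}h\Big)\Big)^2du\,dv .$$
Theorem 3.1 of [4] asserts that $\sqrt n(A_n-T)$ has a centred normal limit if $nh^2\to\infty$, $nh^4\to0$, and all first partial derivatives of $\tau$ are continuous and bounded.

**Remark 2.1.** This assertion fails without a boundary correction. Take the product copula, so that $T=0$. For $u\le h\le1/2$, the expression being squared has mean
$$(\Phi(u/h)-1)\,\mathbb E\prod_i\Phi((v_i-V_i)/h).$$
The squared norm of the mean is therefore at least a positive multiple of $h$. The centred expression has expected squared norm $O(1/(nh))=o(h)$. Hence $\sqrt nA_n\to\infty$ in probability. For $d=1$, this boundary effect is discussed in [13]. It is the reason we modify the estimator.

**Lemma 2.2.** *Let $m=\int\upsilon=\mathbb E\Pi(V)$. Then*
$$e^{-d}\le m\le\frac1{d+1},\qquad \frac m{2e}\le D\le m,\qquad \mathbb E\Pi_i(V)\le\frac1d,\qquad \mathbb Ee^{-|V|/8}\le\frac8d .$$

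*Proof.* Jensen's inequality gives $m\ge\exp\mathbb E\log\Pi(V)=e^{-d}$. Also $D\le m\le\int\underline v=1/(d+1)$. Since $1-\upsilon(v)\ge1-v_i$, we have $D\ge\frac12\mathbb E[\Pi(V)(1-V_i)]$. Averaging over $i$ and using the arithmetic–geometric mean inequality,
$$D\ge\tfrac12\mathbb E\Pi(V)^{1+1/d}\ge\tfrac12m^{1+1/d}\ge m/(2e).$$
Finally, Hölder's inequality gives $\mathbb E\Pi_i(V)\le\mathbb E(1-V_1)^{d-1}$ and $\mathbb Ee^{-|V|/8}\le\mathbb Ee^{-dV_1/8}$, where $V_1$ is here the first coordinate of $V$. ∎

The effect of estimating the marginals is described by the following operator. For bounded measurable $f$ on $\mathbb I^d$, let $f_i(y)$ be the integral of $f$ over all coordinates but the $i$th, which is held at $y$. Define
$$Jf(y)=\sum_{i=1}^d\Big(f_i(y_i)-\int f\Big),\qquad \|f\|_*^2=\int\frac{f(v)^2}{\underline v}\,dv .$$
Although $Jf(V)$ is a sum of $d$ arbitrarily dependent terms, its variance obeys a bound free of $d$.

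**Lemma 2.3.** *We have $\mathbb EJf(V)=0$ and $\mathbb E(Jf(V))^2\le2\|f\|_*^2$.*

*Proof.* Put $g_i=f_i-\int f$ and $S=\sum_i\|g_i\|^2$. Each $g_i$ has integral zero. Hence $\mathbb EJf(V)=0$, $S=\int f\,Jf$, and $|\int_t^1g_i|\le\sqrt t\,\|g_i\|$. It follows that
$$\int\underline v\,(Jf)^2=\int_0^1\!\int_{[t,1]^d}(Jf)^2\,dv\,dt\le S\int_0^1\big[(1-t)^{d-1}+(d-1)t(1-t)^{d-2}\big]dt\le\frac{2S}d,$$
where the second term is absent if $d=1$. The Cauchy–Schwarz inequality gives $S\le\|f\|_*\sqrt{2S/d}$, that is, $dS\le2\|f\|_*^2$. It also gives $\mathbb E(Jf(V))^2\le dS$. ∎

We use two standard tools.

*Efron–Stein inequality* [21, Theorem 3.1]. Let $\xi$ be a square-integrable function of independent variables, and let $\mathbb E_r$ integrate out the $r$th variable. If $\xi^{(r)}$ does not involve that variable, then
$$\operatorname{Var}\xi\le\sum_r\mathbb E(\xi-\mathbb E_r\xi)^2\le\sum_r\mathbb E(\xi-\xi^{(r)})^2 .$$

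*Stein's equation* [22, Lemma 2.4, rescaled]. Let $\varphi$ be 1-Lipschitz, $s>0$, and $Z$ standard normal. Then $s^2g'(x)-xg(x)=\varphi(x)-\mathbb E\varphi(sZ)$ has a solution with $|g'|\le1/s$ and $|g''|\le2/s^2$.

## 3. Main Results

Let $n\ge3$ and $1\le M\le n-1$. We call $(\omega_r)_{r\in\mathbb Z}$ a sequence of *weights* if
$$\omega_0=0,\qquad\omega_{-r}=\omega_r,\qquad\omega_1\ge\omega_2\ge\dots,\qquad\omega_r=0\ \text{ for }r>M,\qquad\sum_r\omega_r=1 .$$
Put $\kappa=\sum_r\omega_r^2$. *Kernel weights* are given by $\omega_r\propto\phi(r/(nh))$ for $r\ne0$, with $M=\lceil nh\rceil-1$. Here $1<nh\le n$, and $\phi$ is symmetric, positive exactly on $(-1,1)$, and nonincreasing on $[0,\infty)$.

Let $R_j$ be the rank of $X_j$, and define
$$w_{jl}=\Omega_n(R_j,R_l),\qquad\Omega_n(p,q)=\omega_{p-q}+\omega_{p+q-1}+\omega_{2n+1-p-q}.$$
The last two terms reflect the kernel at the ends of the sample. The matrix $w$ is symmetric and doubly stochastic (Claim 1 in the Appendix).

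Let $\hat V_{ji}=n^{-1}\#\{r:Y_{ri}<Y_{ji}\}$, $\hat\chi_j=\chi_{\hat V_j}$ and $\hat\upsilon=n^{-1}\sum_j\hat\chi_j$. The estimators are
$$\hat T=\frac1n\sum_{j,l}w_{jl}\langle\hat\chi_j-\hat\upsilon,\hat\chi_l-\hat\upsilon\rangle,\qquad\hat D=\frac1n\sum_j\|\hat\chi_j-\hat\upsilon\|^2,\qquad\hat\delta=\frac{\hat T}{\hat D}.$$
Almost surely $\hat D>0$ and $|\hat\delta|\le1$. No numerical integration is needed, because $\langle\hat\chi_j,\hat\chi_l\rangle=\Pi(\hat V_j\vee\hat V_l)$. For $d=M=1$, $\hat\delta$ is Chatterjee's rank correlation. When the marginals are known, one may use $V_j$ in place of $\hat V_j$. We denote those versions by $\tilde\upsilon,\tilde T,\tilde D,\tilde\delta$.

To describe the bias, let $\nu$ be the probability measure on $\mathbb I^d$ with density $(1+2^d\Pi)/2$. It is the average of the laws of $v$ and $v\wedge v'$, for independent uniform $v,v'$. Define
$$\rho(u,u')^2=\int(\tau_u-\tau_{u'})^2d\nu,\qquad B=\mathbb E\sum_{j,l}w_{jl}\,\rho(U_j,U_l)^2,$$
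and the *quadratic variation*
$$Q=\sup_{u_0<\dots<u_k}\sum_{i=1}^k\rho(u_{i-1},u_i)^2 .$$
Claim 1 shows that
$$B\le3MQ,\qquad\text{and}\qquad B\le6L^2n(M/n)^{2\lambda}\quad\text{if }\rho(u,u')\le L|u-u'|^\lambda,\ 0<\lambda\le1. \tag{3.1}$$
If every function $u\mapsto\tau_u(v)$ has total variation at most $L$, then $Q\le L$. In particular, $Q\le1$ when these functions are monotone.

To describe the variance, define for $t\in\mathbb I$
$$\begin{aligned}
\beta_t&=\mathbb E\tau_U^2-\upsilon^2-t\,\upsilon(1-\upsilon),\\
\zeta_t(u,y)&=(1-t)\|\chi_y-\upsilon\|^2-\|\chi_y-\tau_u\|^2-(T-tD)+J\beta_t(y),\\
\Sigma_u(v,v')&=\tau_u(v\wedge v')-\tau_u(v)\tau_u(v'),\\
s_t^2&=\mathbb E\zeta_t(U,V)^2+2\kappa\,\mathbb E\|\Sigma_U\|^2,
\end{aligned}$$
and let $\sigma=s_\delta/D$. Our first result concerns the numerator, which is the subject of [4, Theorem 3.1].

**Theorem 3.1.** *For all $d\ge1$ and $n\ge3$, all copulas and all weights,*
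$$\mathcal W\big(\hat T-T,\ N(0,s_0^2/n)\big)\le K\,\frac{1+B}n .$$
*The same holds for $\tilde T$ if the term $J\beta_t$ is removed from $\zeta_t$.*

*Proof.* Write $\chi_j=\chi_{V_j}$, $\tau_j=\tau_{U_j}$ and $\eta_j=\chi_j-\tau_j$. Given $U_1,\dots,U_n$, the $\eta_j$ are independent and centred, and $\|\eta_j\|\le1$. For $t\in\mathbb I$, let
$$H_t=\sum_j\zeta_t(U_j,V_j)+\sum_{j\ne l}w_{jl}\langle\eta_j,\eta_l\rangle .$$

Since $|\beta_t|\le\upsilon(1-\upsilon)\le\underline v$, we have $\|\beta_t\|_*^2\le D$. Each $(\beta_t)_i$ is at most $1/d$ in absolute value, so $|J\beta_t|\le2$. Both squared norms in $\zeta_t$ are at most 1 and have mean at most $D$. With Lemma 2.3, this gives $\mathbb E\zeta_t=0$, $|\zeta_t|\le5$ and $\mathbb E\zeta_t^2\le KD$. The second sum in $H_t$ has second moment $2\mathbb E\sum_{j\ne l}w_{jl}^2\langle\eta_j,\eta_l\rangle^2\le2nD$. Therefore
$$\mathbb EH_t^2\le KnD. \tag{3.2}$$

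We will show that
$$(\hat T-t\hat D)-(T-tD)=\frac{H_t}n+\mathcal R_t,\qquad\mathbb E|\mathcal R_t|\le K\frac{1+B}n. \tag{3.3}$$

First consider known marginals. We have $\tilde T-t\tilde D=(1-t)\tilde D-(\tilde D-\tilde T)$. Here
$$n\tilde D=\sum_j\|\chi_j-\upsilon\|^2-n\|\tilde\upsilon-\upsilon\|^2,$$
and the subtracted term has mean $D\le1$. Since $w$ is symmetric and doubly stochastic,
$$\begin{aligned}
n(\tilde D-\tilde T)&=\frac12\sum_{j,l}w_{jl}\|\chi_j-\chi_l\|^2\\
&=\sum_j\|\eta_j\|^2-\sum_{j\ne l}w_{jl}\langle\eta_j,\eta_l\rangle-\sum_jw_{jj}\|\eta_j\|^2\\
&\quad+2\sum_j\Big\langle\eta_j,\sum_lw_{jl}(\tau_j-\tau_l)\Big\rangle+\frac12\sum_{j,l}w_{jl}\|\tau_j-\tau_l\|^2 .
\end{aligned}$$
The third sum is at most 1 by Claim 1. Since $\|\tau_u-\tau_{u'}\|^2\le2\rho(u,u')^2$, the fifth term has mean at most $B$. By conditional independence and Jensen's inequality, the fourth has second moment at most $8B$. This proves (3.3) for $\tilde T,\tilde D$, with $J\beta_t$ removed.

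Now consider the rank versions. If $d\le n$, Claim 2 gives
$$\mathbb E\Big|(\hat T-t\hat D)-(\tilde T-t\tilde D)-\frac1n\sum_rJ\beta_t(V_r)\Big|\le K\frac{1+B}n,$$
and (3.3) follows. If $d>n$, then $D\le1/n$. Moreover $\hat\upsilon(v)\le\underline v+1/n$, so $|\hat T|\le\hat D\le2/n$. In this case (3.3) follows from (3.2).

Finally, Claim 3 states that
$$\mathcal W\big(H_t,N(0,ns_t^2)\big)\le K(1+B). \tag{3.4}$$
Taking $t=0$ in (3.3) and (3.4) finishes the proof. ∎

The denominator $D$ can be exponentially small in $d$. The next result shows that $nD$ acts as the effective sample size for $\delta$.

**Theorem 3.2.** *For all $d\ge1$ and $n\ge3$, all copulas and all weights,*
$$\mathbb E(\hat\delta-\delta)^2\le K\,\frac{1+B}{nD},\qquad\mathcal W\big(\hat\delta-\delta,\ N(0,\sigma^2/n)\big)\le K\,\frac{1+B}{nD}.$$
*The same holds for $\tilde\delta$ if the term $J\beta_t$ is removed from $\zeta_t$.*

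*Proof.* Let $\Delta=\hat\delta-\delta$ and $\varepsilon=(1+B)/(nD)$. We have $|\Delta|\le2$ and
$$D\Delta=(\hat T-\delta\hat D)-\Delta(\hat D-D).$$
Applying (3.3) with $t=\delta,0,1$ yields
$$\Delta=\frac{H_\delta}{nD}-\Delta\frac{H_0-H_1}{nD}+\mathcal R,\qquad\mathbb E|\mathcal R|\le K\varepsilon. \tag{3.5}$$
Put $\Xi=(|H_\delta|+2|H_0-H_1|)/(nD)$. By (3.2), $\mathbb E\Xi^2\le K\varepsilon$. Also
$$\Delta^2\le|\Delta|\,\Xi+2|\mathcal R|\le\tfrac12\Delta^2+\tfrac12\Xi^2+2|\mathcal R|,$$
which proves the first bound. By the Cauchy–Schwarz inequality, the middle term in (3.5) now has $L^1$ norm at most $K\varepsilon$. The second bound follows from (3.4). The proof for $\tilde\delta$ is identical. ∎

In the setting of [4], we obtain a central limit theorem without known marginals, derivatives in $v$, or the condition $nh^2\to\infty$.

**Corollary 3.3.** *Fix a copula such that $u\mapsto\tau_u(v)$ is $L$-Lipschitz for all $v$. Use kernel weights with $nh\to\infty$ and $nh^4\to0$. Then, in distribution,*
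$$\sqrt n(\hat T-T)\to N(0,\mathbb E\zeta_0^2),\qquad\sqrt n(\hat\delta-\delta)\to N(0,\mathbb E\zeta_\delta^2/D^2).$$

*Proof.* By (3.1), $B\le6L^2nh^2=o(\sqrt n)$. Also $\kappa\le\omega_1\to0$. ∎

We turn to optimality. Fix $Q_0\ge5$. For $0\le\mu\le1/(32d)$, let $\mathcal C(d,\mu)$ be the set of copulas on $\mathbb I^{1+d}$ with $D\ge\mu$ and with a version of $\tau$ satisfying $Q\le Q_0$. Put
$$n_*=n\max(\mu,e^{-d}).$$
By Lemma 2.2 and (3.1), both bounds in Theorem 3.2 are at most $K(1+MQ_0)/n_*$ on this class. For fixed $M$ and $n_*\ge1$, neither order can be improved.

**Theorem 3.4.** *Let $\check\delta$ be any estimator. It may use the distribution of $X$ and the whole distribution of $\vec Y$. Then*
$$\sup_{C\in\mathcal C(d,\mu)}\mathbb E(\check\delta-\delta)^2\ge c\min(1,1/n_*).$$
*Moreover, for any numbers $\varsigma(C)\ge0$ that vanish whenever $\delta(C)=1$,*
$$\sup_{C\in\mathcal C(d,\mu)}\mathcal W\big(\check\delta-\delta,\ N(0,\varsigma(C)^2)\big)\ge c\min(1,1/n_*).$$

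The choice $\varsigma=\sigma/\sqrt n$ is allowed, since $\delta=1$ forces $\chi_V-\tau_U$, $\beta_1$ and $\Sigma_U$ to vanish almost everywhere.

*Proof.* Let $a=\max(8\mu,e^{-d}/4)$, so that $n_*/4\le na\le8n_*$. Claim 4 provides copulas $C_\theta\in\mathcal C(d,\mu)$, $0\le\theta\le1/4$, with a common $\upsilon$, such that
$$\delta(C_\theta)=1-b_0\,\theta(1-\theta),\qquad c\le b_0\le16 .$$
An observation from $C_\theta$ is a fixed function of $U$ and of an independent Bernoulli$(\theta)$ variable, which matters only if $U<2a$.

For the first bound, take $\theta=1/4$ and $\theta'=1/4-\frac18\min(1,(na)^{-1/2})$. The Kullback–Leibler divergence of the sample law under $\theta'$ from that under $\theta$ is at most
$$2na\,\frac{(\theta-\theta')^2}{\theta(1-\theta)}\le\frac16 .$$
By Pinsker's inequality, the two samples can be coupled to agree with probability at least $1/2$. When they agree, the two squared errors add up to at least
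$$\tfrac12\big(\delta(C_\theta)-\delta(C_{\theta'})\big)^2\ge c\min(1,1/(na)).$$

For the second bound, compare $C_0$ with $C_\theta$, where
$$\theta=\tfrac14\min(1,1/(na)). \tag{3.6}$$
The sample laws are within $2na\theta\le1/2$ in total variation. Put $z=1-\delta(C_\theta)\ge c\theta$ and $\varphi(x)=(z/2-|x-1|)_+$. Suppose that the Wasserstein distance in the theorem is at most $\epsilon z$ at both copulas.

Since $\varsigma(C_0)=0$, we have $\mathbb E_{C_0}\varphi(\check\delta)\ge z/2-\epsilon z$. Hence $\mathbb E_{C_\theta}\varphi(\check\delta)\ge z/4-\epsilon z$. On the support of $\varphi$, any normal law with mean $1-z$ has density at most $2/(z\sqrt{2\pi e})\le1/(2z)$. Since $\int_{\mathbb R}\varphi=z^2/4$, the expectation of $\varphi$ under such a law is at most $z/8$. Thus $z/8-\epsilon z\le\epsilon z$, and $\epsilon\ge1/16$. ∎

**Corollary 3.5.** *Fix the weights and $Q_0\ge5$, and let $d=d_n$ be any sequence.*

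1. *The minimax mean squared error over $\mathcal C(d,0)$ has order $\min(1,e^d/n)$, and $\hat\delta$ attains this order. In particular, it tends to zero if and only if $e^d/n\to0$.*
2. *The statistic $\sqrt n(\hat\delta-\delta)/\sigma$ converges in distribution to $N(0,1)$ along every sequence of copulas in $\mathcal C(d_n,0)$ with $\liminf\sigma>0$ if and only if $e^{2d}/n\to0$.*

*Proof.* Part 1 follows from Theorems 3.2 and 3.4 and the bound $|\hat\delta-\delta|\le2$. For part 2, Theorem 3.2 gives
$$\mathcal W\big(\sqrt n(\hat\delta-\delta)/\sigma,\ N(0,1)\big)\le K(1+MQ_0)\frac{e^d}{\sigma\sqrt n},$$
which proves sufficiency.

Conversely, suppose that $e^{2d}/n$ is bounded away from zero along a subsequence. Let $a=e^{-d}/4$. Use $C_\theta$ with $\theta$ as in (3.6) on the subsequence, and with $\theta=1/4$ elsewhere. Claim 4 gives $\sigma^2\ge c\theta/a$. This is at least $c\min(e^d,e^{2d}/n)$ on the subsequence and at least $c$ elsewhere, so $\liminf\sigma>0$. On the subsequence, however, $\hat\delta\le1$ implies
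$$\sqrt n(\hat\delta-\delta)/\sigma\le16\theta\sqrt n/\sigma\le K\sqrt{na\theta}\le K .$$
A sequence bounded above by a constant cannot have a standard normal limit. ∎

## 4. Examples

**Example 4.1 (Clayton copulas).** The simulations in [4] use the Clayton copula with parameter $\vartheta>0$. For this copula,
$$\tau_u(v)=\Big(1+u^\vartheta\sum_i(v_i^{-\vartheta}-1)\Big)^{-1-1/\vartheta}.$$
The derivative in $u$ is unbounded, so the hypothesis of [4, Theorem 3.1] fails. However, $\tau$ is monotone in $u$, so $B\le3M$ in every dimension.

Now let $\vartheta>1$. The cube $[1/(2d),1]^d$ has volume at least $1/2$, and the average of $\sum_iv_i^{-\vartheta}$ over it is at most $(2d)^\vartheta/(\vartheta-1)$. Since $\upsilon(v)\ge(\sum_iv_i^{-\vartheta})^{-1/\vartheta}$, Jensen's inequality gives $m\ge(\vartheta-1)^{1/\vartheta}/(4d)$. Both bounds in Theorem 3.2 are thus $O(Md/n)$ for fixed $\vartheta>1$. With fixed weights, $\hat\delta$ is consistent whenever $d=o(n)$.

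**Example 4.2 (Near independence).** Under independence, the limits in Corollary 3.3 are degenerate, but Theorem 3.2 remains informative. Let $\gamma=\mathbb E\|\Sigma_U\|^2$, which is positive unless $\delta=1$. Since $\kappa\ge1/(2M)$, every copula with $\delta<1$ satisfies
$$\mathcal W\big(\sqrt n(\hat\delta-\delta)/\sigma,\ N(0,1)\big)\le K(1+B)\sqrt{\frac M{n\gamma}} .$$
This bound applies to independence, to local alternatives and to fixed alternatives. If $X$ and $\vec Y$ are independent with a fixed law, then $B=0$, and every $M=o(n)$ gives a normal limit. For $d=1$, this range under independence was obtained for related statistics in [12, 14].

## 5. Conclusion and Discussion

We proved a normal approximation for a rank estimator of $\delta$ in which the error bound depends on the dimension only through $D$ and $B$. For fixed weights and bounded quadratic variation, the worst-case thresholds are $e^d=o(n)$ for consistency and $e^{2d}=o(n)$ for asymptotic normality with nondegenerate variance. The first threshold applies to every estimator, even one that knows the law of $\vec Y$.

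Particular families can allow much larger $d$, as Example 4.1 shows. Our extremal copulas are singular, and we do not claim that the thresholds are sharp under a uniform bound on $\partial_u\tau$. Vector predictors and marginals with atoms are not treated.

## Appendix

**Claim 1.**

(a) *The rows of $w$ sum to one, $\sum_jw_{jj}\le1$, and $\sum_j\big|\sum_{l\ne j}w_{jl}^2-\kappa\big|\le3$.*

(b) *The bounds (3.1) hold.*

(c) *Let $w^{(r)}$ be computed with $\Omega_{n-1}$ from the sample without observation $r$. Put $k_{rr}=2$ and $k_{rj}=\sum_{l\ne r}|w_{jl}-w_{jl}^{(r)}|$ for $j\ne r$. Then all row and column sums of $(k_{rj})$ are at most 12.*

*Proof.* (a) As $q$ runs from 1 to $n$, the indices $p+q-2n-1$, $p-q$ and $p+q-1$ cover each integer of $[p-2n,p+n-1]\supseteq[-n,n]$ exactly once. So each row sums to one, and the squares of the three terms of $\Omega_n$ sum to $\kappa$ in each row. The trace is at most $2\sum_{r\ge1}\omega_r=1$.

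The map $(p,q)\mapsto(p-q,p+q-1)$ is injective, so $\sum_{p,q}\omega_{p-q}\omega_{p+q-1}\le1/2$. The same bound holds for the other reflected term. The product of the two reflected terms vanishes, since one of their indices is at least $n$. Hence the cross terms contribute at most 2 in total, and removing the diagonal costs at most 1.

(b) For $p\ne q$, both reflected indices are at least $|p-q|$, so $\Omega_n(p,q)\le3\omega_{p-q}$. In terms of order statistics,
$$B\le6\sum_{r=1}^M\omega_r\,\mathbb E\sum_{p\le n-r}\rho(U_{(p)},U_{(p+r)})^2 .$$
Splitting the inner sum according to $p$ modulo $r$ bounds it by $rQ$. This gives the first bound. The second follows from Jensen's inequality and
$$\mathbb E(U_{(p+r)}-U_{(p)})^2=\frac{r(r+1)}{(n+1)(n+2)}\le2(M/n)^2 .$$

(c) Let $p_0,p,q$ be the ranks of observations $r,j,l$. When observation $r$ is deleted:

- the index $|p-q|$ changes only if $p_0$ lies strictly between $p$ and $q$;
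- the index $p+q-1$ changes only if $p_0<p\vee q$;
- the index $2n+1-p-q$ changes only if $p_0>p\wedge q$.

An index that changes drops by at most 2 and stays positive. If its old value is $s$, its weight changes by at most $g_s=\omega_{(s-2)\vee1}-\omega_s$, and
$$\sum_{s\ge1}sg_s=\sum_{s\ge1}(2s+3)(\omega_s-\omega_{s+1})\le5\sum_{s\ge1}\omega_s=\frac52 .$$
Fix $s$, and fix either $p_0$ or $p$. The number of triples $(p_0,p,q)$ for which the first, second or third index equals $s$ and changes is at most $2s$, $s$ or $s$, respectively. Each row or column sum is therefore at most $2+4\cdot\frac52=12$. ∎

**Claim 2.** *If $d\le n$ and $t\in\mathbb I$, then*
$$\mathbb E\Big|(\hat T-t\hat D)-(\tilde T-t\tilde D)-\frac1n\sum_rJ\beta_t(V_r)\Big|\le K\frac{1+B}n .$$

*Proof.* Let $(a_{jl})$ be one of three doubly stochastic matrices: $w$, the identity, or the matrix with all entries $1/n$. Let $\alpha$ be $\mathbb E\tau_U^2$, $\upsilon$ or $\upsilon^2$, respectively. Put
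$$f=\frac1n\sum_{j,l}a_{jl}\chi_j\chi_l,\qquad\hat f=\frac1n\sum_{j,l}a_{jl}\hat\chi_j\hat\chi_l .$$
Combining the three cases with coefficients $1$, $-t$ and $t-1$ turns $\int\hat f$, $\int f$ and $\alpha$ into $\hat T-t\hat D$, $\tilde T-t\tilde D$ and $\beta_t$. It thus suffices to prove
$$\mathbb E\Big|\int\hat f-\int f-\frac1n\sum_rJf(V_r)\Big|\le\frac Kn \tag{A.1}$$
and
$$\mathbb E\Big|\sum_rJ(f-\alpha)(V_r)\Big|\le K\sqrt{1+B}. \tag{A.2}$$

*Proof of (A.1).* All second derivatives of $\Pi$ at $z\in\mathbb I^d$ lie in $[0,e^{2-|z|}]$. Taylor's formula gives
$$\Big|\Pi(y)-\Pi(x)+\sum_i\Pi_i(x)(y_i-x_i)\Big|\le K\big(e^{-|x|}+e^{-|y|}\big)|y-x|^2 .$$
Take $x=V_j\vee V_l$ and $y=\hat V_j\vee\hat V_l$. Almost surely, $y_i=n^{-1}\sum_r1_{\{V_{ri}<x_i\}}$. Since
$$J\chi_x(z)=\sum_i\Pi_i(x)\big(x_i-1_{\{z_i<x_i\}}\big),$$
we have $\sum_i\Pi_i(x)(y_i-x_i)=-n^{-1}\sum_rJ\chi_x(V_r)$. The Taylor bound is at most $K(S_j+S_l)$, where
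$$S_j=\big(e^{-|V_j|}+e^{-|\hat V_j|}\big)|\hat V_j-V_j|^2 .$$
As $(a_{jl})$ is doubly stochastic, it remains to show that $\mathbb ES_1\le K/n$.

Condition on the first observation having $V_1=x$. Then $n\hat V_{1i}$ is binomial with parameters $n-1$ and $x_i$. Its fourth central moment is at most $nx_i+3(nx_i)^2$. So $\hat V_{1i}-x_i$ has $L^4$ norm at most $K(\sqrt{x_i/n}+1/n)$. By Minkowski's inequality and $d\le n$,
$$\mathbb E\big[|\hat V_1-x|^4\bigm|V_1=x\big]^{1/2}\le K\frac dn(1+|x|).$$

Next, $|\hat V_1|$ is the sum over $r\ge2$ of the independent variables $n^{-1}\sum_i1_{\{V_{ri}<x_i\}}$. They lie in $\mathbb I$ and have mean $|x|/n$. Since $e^{-2z}\le1-(1-e^{-2})z$ on $\mathbb I$ and $n\ge3$,
$$\mathbb E\big[e^{-2|\hat V_1|}\bigm|V_1=x\big]\le e^{-|x|/2}.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E[S_1\mid V_1=x]\le K\frac dn(1+|x|)e^{-|x|/4}\le K\frac dn e^{-|x|/8}.$$
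By Lemma 2.2, $\mathbb ES_1\le K/n$.

*Proof of (A.2).* Obtain $f^{(r)}$ from $f$ by deleting the terms that contain the index $r$ and, in the first case, replacing $w$ by $w^{(r)}$. Then $f^{(r)}$ does not involve observation $r$. In all three cases,
$$|f-f^{(r)}|\le\Theta_r:=\frac1n\sum_jk_{rj}\chi_j .$$
By Claim 1(c), $\Theta_r\le12/n$ and $\sum_r\mathbb E\Theta_r\le12\upsilon$. Since $\upsilon\le\underline v$, it follows that
$$\sum_r\mathbb E\|f-\mathbb E_rf\|_*^2\le\sum_r\mathbb E\|\Theta_r\|_*^2\le\frac{144}n. \tag{A.3}$$

In the first case,
$$\mathbb Ef-\alpha=\frac1n\mathbb E\sum_jw_{jj}\tau_j(1-\tau_j)-\frac1{2n}\mathbb E\sum_{j,l}w_{jl}(\tau_j-\tau_l)^2 .$$
In the other two cases, $\mathbb Ef-\alpha$ equals $0$ and $\upsilon(1-\upsilon)/n$. Both $\mathbb Ef$ and $\alpha$ lie between 0 and $\upsilon\le\underline v$. Hence
$$\|\mathbb Ef-\alpha\|_*^2\le\int|\mathbb Ef-\alpha|\le\frac{1+B}n .$$
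Applying the Efron–Stein inequality at each $v$ and using (A.3), we get
$$\mathbb E\|f-\alpha\|_*^2\le K\frac{1+B}n. \tag{A.4}$$

Now write
$$J(f-\alpha)(V_r)=J(f-\mathbb E_rf)(V_r)+\xi_r,\qquad\xi_r=J(\mathbb E_rf-\alpha)(V_r).$$
The bound $|f-f^{(r)}|\le\Theta_r$ implies
$$\sup_y|J(f-f^{(r)})(y)|\le P_r:=\frac2n\sum_jk_{rj}\sum_i\Pi_i(V_j).$$
Consequently, $\sup_y|J(f-\mathbb E_rf)(y)|\le P_r+\mathbb E_rP_r$. Claim 1(c) and Lemma 2.2 give $\sum_r\mathbb EP_r\le24$. So the first terms contribute at most 48 to (A.2).

The function $\mathbb E_rf$ is independent of $V_r$, so $\mathbb E_r\xi_r=0$. For $r\ne s$, it follows that
$$\mathbb E\xi_r\xi_s=\mathbb E\big[(\xi_r-\mathbb E_s\xi_r)(\xi_s-\mathbb E_r\xi_s)\big],\qquad\xi_r-\mathbb E_s\xi_r=J\big(\mathbb E_r(f-\mathbb E_sf)\big)(V_r).$$
Apply Lemma 2.3 conditionally on all observations but the $r$th, and then Jensen's inequality. This gives
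$$\begin{aligned}
\mathbb E\Big(\sum_r\xi_r\Big)^2&\le\sum_r\mathbb E\xi_r^2+\sum_{r\ne s}\mathbb E(\xi_r-\mathbb E_s\xi_r)^2\\
&\le2n\,\mathbb E\|f-\alpha\|_*^2+2n\sum_s\mathbb E\|f-\mathbb E_sf\|_*^2 .
\end{aligned}$$
By (A.3) and (A.4), the right side is at most $K(1+B)$. ∎

**Claim 3.** *For $t\in\mathbb I$, we have $\mathcal W(H_t,N(0,ns_t^2))\le K(1+B)$, with or without the term $J\beta_t$ in $\zeta_t$.*

*Proof.* We first prove a general bound. Consider $n$ independent variables and a deterministic symmetric doubly stochastic matrix $w$. Let $a_j$ be a centred function of the $j$th variable with $|a_j|\le10$. For $j\ne l$, let $b_{jl}=b_{lj}$ be a function of the $j$th and $l$th variables, with conditional mean zero given either one, and with $|b_{jl}|\le2w_{jl}$. Put $H=\sum_ja_j+\sum_{j<l}b_{jl}$ and $s^2=\operatorname{Var}H$. We show that
$$\mathcal W(H,N(0,s^2))\le K. \tag{A.5}$$

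We may assume $s>0$. Let $b_j=\sum_{l\ne j}b_{jl}$, so that $|b_j|\le2$, and let
$$\Gamma=\sum_j(a_j+b_j/2)(a_j+b_j).$$
Orthogonality gives $\mathbb E\Gamma=s^2$, $\sum_j\mathbb E(a_j^2+b_j^2)\le2s^2$ and $\sum_{j\ne l}\mathbb Eb_{jl}^2\le2s^2$.

Let $g$ solve Stein's equation for a 1-Lipschitz $\varphi$. The variable $H-a_j-b_j$ does not involve the $j$th variable, and $\mathbb E_j(a_j+b_j/2)=0$. Hence
$$\mathbb EHg(H)=\sum_j\mathbb E(a_j+b_j/2)\big[g(H)-g(H-a_j-b_j)\big].$$
By Taylor's formula, this differs from $\mathbb E\Gamma g'(H)$ by at most $s^{-2}\sum_j\mathbb E(|a_j|+|b_j|)^3\le K$. Thus
$$|\mathbb E\varphi(H)-\mathbb E\varphi(sZ)|\le K+\sqrt{\operatorname{Var}\Gamma}/s .$$
Obtain $\Gamma^{(l)}$ from $\Gamma$ by setting $a_l$ and all $b_{jl}$, $j\ne l$, to zero. Then
$$|\Gamma-\Gamma^{(l)}|\le K\Big(|a_l|+|b_l|+\sum_{j\ne l}w_{jl}\big(|a_j|+|b_j|+|b_{jl}|\big)\Big).$$
Square this, apply Jensen's inequality to the weighted sum, and add over $l$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le Ks^2$, which proves (A.5).

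Now let $\bar\zeta(u)=\mathbb E[\zeta_t(U,V)\mid U=u]$. Apply (A.5) conditionally on $U_1,\dots,U_n$, with
$$a_j=\zeta_t(U_j,V_j)-\bar\zeta(U_j),\qquad b_{jl}=2w_{jl}\langle\eta_j,\eta_l\rangle .$$
It shows that $H_t$ is within Wasserstein distance $K$ of $\sum_j\bar\zeta(U_j)+SZ$. Here $Z$ is an independent standard normal variable, $S\ge0$, and
$$S^2=\sum_j\operatorname{Var}(\zeta_t\mid U=U_j)+2\sum_{j\ne l}w_{jl}^2\langle\Sigma_{U_j},\Sigma_{U_l}\rangle .$$

Put $\psi(u)=\operatorname{Var}(\zeta_t\mid U=u)+2\kappa\|\Sigma_u\|^2$, which lies in $[0,K]$. By the definition of $\nu$,
$$\|\Sigma_u-\Sigma_{u'}\|\le\Big(\iint(\tau_u-\tau_{u'})^2(v\wedge v')\,dv\,dv'\Big)^{1/2}+2\|\tau_u-\tau_{u'}\|\le\sqrt{10}\,\rho(u,u').$$
Using $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and Claim 1(a), we obtain
$$\mathbb E\Big|S^2-\sum_j\psi(U_j)\Big|\le6+10B .$$
Also $\operatorname{Var}\sum_j\psi(U_j)\le Kn\,\mathbb E\psi(U)$. The inequalities $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and, for $y>0$, $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ then give
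$$\mathbb E\big|S-\sqrt{n\mathbb E\psi(U)}\big|\le K\sqrt{1+B}.$$
We may therefore replace $S$ by $\sqrt{n\mathbb E\psi(U)}$ at this cost.

Finally, (A.5) with $b_{jl}=0$ shows that $\sum_j\bar\zeta(U_j)$ is within distance $K$ of $N(0,n\mathbb E\bar\zeta(U)^2)$. Adding an independent variable does not increase $\mathcal W$. Since $\mathbb E\bar\zeta(U)^2+\mathbb E\psi(U)=s_t^2$, the claim follows. ∎

**Claim 4.** *Let $e^{-d}/4\le a\le1/(4d)$. There are copulas $C_\theta$, $0\le\theta\le1/4$, with a common $\upsilon$, and a number $b_0\in[c,16]$, such that*
$$D\ge a/8,\qquad\delta(C_\theta)=1-b_0\theta(1-\theta),\qquad\sigma^2\ge c\theta/a,\qquad Q\le5 .$$
*An observation from $C_\theta$ is a fixed function of $U$ and of an independent Bernoulli$(\theta)$ variable, which matters only if $U<2a$.*

*Proof.* Let $\Lambda(x)=2\operatorname{dist}(x,\mathbb Z)$. We first show that
$$\prod_{i=1}^d\Lambda(x+i/d)\le6e^{-d}\quad\text{for all }x. \tag{A.6}$$
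The product is even and has period $1/d$, so we may take $x=s/(2d)$ with $s\in\mathbb I$. The numbers $d\Lambda(x+i/d)$ are then, in some order, the first $d$ terms of
$$s,\quad2-s,\quad2+s,\quad4-s,\quad4+s,\ \dots$$
Successive pairs have products at most $1^2,3^2,5^2,\dots$, and an unpaired last term is at most $d$. Let $k=\lfloor d/2\rfloor$. Stirling's formula gives $(2k-1)!!\le\sqrt2(2k/e)^k$. So the product in (A.6) is at most $2e^{-2k}\le6e^{-d}$.

*Construction.* Define $g:\mathbb I\to\mathbb I^d$ by
$$g_i(u)=\begin{cases}u,&u<a,\\[2pt]1-(1-a)\Lambda\Big(\dfrac{u-a}{1-a}+\dfrac id\Big),&u\ge a.\end{cases}$$
Each $g_i$ preserves Lebesgue measure and is 2-Lipschitz on $[0,a)$ and on $[a,1]$. Let $\pi$ exchange $[0,a)$ and $[a,2a)$ by translation and fix all other points. Toss an independent coin, and put $U'=\pi(U)$ with probability $\theta$ and $U'=U$ otherwise. Then $U'$ is uniform and independent of the coin. Let $C_\theta$ be the distribution function of $(U,V)$, where $V=g(U')$. The law of $V$ does not depend on $\theta$, and
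$$\tau_u=(1-\theta)\chi_{g(u)}+\theta\chi_{g(\pi(u))}.$$

*The denominator.* For $u<a$, we have $\Pi(g(u))=(1-u)^d\ge3/4$. For $u\ge a$, (A.6) gives $\Pi(g(u))\le6e^{-d}\le24a$. Hence $3a/4\le m\le25a$, and Lemma 2.2 gives $a/8\le D\le25a$.

*The value of $\delta$.* Let $b(u)=\|\chi_{g(u)}-\chi_{g(\pi(u))}\|^2$. Then $b\le1$, $b\circ\pi=b$, and $b$ vanishes outside $[0,2a)$. For $u<a$, we have $g(u)\le g(u+a)$, so
$$b(u)=\Pi(g(u))-\Pi(g(u+a)).$$
If $d\ge3$, this is at least $3/4-6e^{-3}>0.4$. If $d\le2$, it is at least $(1-u)^d-(1-a)^d\ge a-u$, and $a\ge e^{-2}/4$. In both cases $b\ge c$ on $[0,a/2]$, so
$$ca\le\int b^2\le\int b\le2a .$$
Given $U'$, the variable $\|\chi_V-\tau_U\|^2$ equals $\theta^2b(U')$ with probability $1-\theta$, and $(1-\theta)^2b(U')$ with probability $\theta$. Its mean is $\theta(1-\theta)\int b$. This gives the formula for $\delta$, with $b_0=D^{-1}\int b\in[c,16]$.

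*The variance.* All other terms of $\zeta_\delta(U,V)$ are functions of $U'$. Therefore
$$\sigma^2\ge\frac{\mathbb E\operatorname{Var}(\zeta_\delta\mid U')}{D^2}=\frac{\theta(1-\theta)(1-2\theta)^2}{D^2}\int b^2\ge\frac{c\theta}a .$$

*The quadratic variation.* Let $\ell(x,y)=\int|\chi_x-\chi_y|\,d\nu$, a pseudometric bounded by 1. Since $\int\chi_x\,d\nu=\frac12(\Pi(x)+\Pi(x)^2)$,
$$\ell(x,y)\le\frac32\big(\Pi(x)+\Pi(y)-2\Pi(x\vee y)\big)\le\frac32\sum_i\Pi_i(x\wedge y)|x_i-y_i| .$$
Refining partitions shows that the two continuous pieces of $g$ have total $\ell$-length at most $3\int_0^1\sum_i\Pi_i(g(u))\,du$. By Lemma 2.2, this is at most 3. Counting the jumps, $g$ has length at most 4 and $g\circ\pi$ has length at most 5. By convexity,
$$\rho(u,u')^2\le(1-\theta)\,\ell\big(g(u),g(u')\big)+\theta\,\ell\big(g(\pi(u)),g(\pi(u'))\big).$$
Hence $Q\le5$. ∎
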